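# Ranking Experts Examined Separately: Queries, Bits and Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the active ranking of experts on $d$ tasks, under monotonicity, when each expert has a separate examiner. Saad, Verzelen and Carpentier showed that two experts with gap vector $x$ can be ordered with error $\delta$ using about $d\log(1/\delta)/\|x\|_2^2$ queries, against $d^2\log(1/\delta)/\|x\|_1^2$ for the Borda score. We ask how much the examiners must tell each other to obtain this gain. We determine the optimal number of queries, up to a poly-logarithmic factor in $d$, as a function of $x$, of $\delta$ and of the number of bits exchanged. The communication needed to reach the unconstrained rate is not monotone in the confidence: with $s$ informative tasks, it rises from $d/s$ to $d$ and then falls to $\sqrt{sd}$ as $\delta$ decreases. We also show that the Borda score is essentially optimal among all adaptive exams that give each expert one real grade, with the exact constant as $\delta\to0$.

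## 1 Introduction

Suppose that $n$ experts are to be ranked from noisy answers to $d$ tasks, and that of any two experts, one is at least as good on every task. The classical method compares average performances, or *Borda scores*. For two experts whose mean performances differ by a vector $x$, it uses about $d^2\log(1/\delta)/\|x\|_1^2$ queries. Saad, Verzelen and Carpentier [1] reduced this to about $d\log(1/\delta)/\|x\|_2^2$, which can be $d$ times smaller. They attribute the gain to the adaptive choice of tasks. They also state that approaches based on fixed scores cannot achieve it, without proving a lower bound for general scores.

The two methods differ in a second way. The Borda method examines each expert alone and keeps one number. The algorithm of [1] puts the two records side by side, task by task. Exams, leaderboards and evaluations run at different sites are usually of the first kind. This leads to our question: *how much of the two records must be put side by side in order to beat the Borda score?*

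We give each expert an examiner and allow the examiners to exchange $B$ bits. Write $x_1\ge\dots\ge x_d$ for the ordered gaps and $D=\lceil\log(1/\delta)\rceil$. Define

$$
H(x,B,D)=\min_{1\le s\le d}\ \frac1{x_s^2}\max\Big\{\frac ds,\ \frac{d^2}{s^2k_s}\Big\},
\qquad
k_s=1\vee\frac{B\,(B\wedge D)}{(s\wedge D)^2}.
\tag{1}
$$

Our main result is that the optimal number of queries is $D\,H(x,B,D)$, up to powers of $\log d$. The cases $k_s=1$ and $k_s\ge d/s$ give, up to logarithms, the Borda rate and the rate of [1].

In Section 4 we attain this rate with four messages and tasks chosen in advance. In Section 5 we rank $n$ experts with limited communication and without knowing the gaps. In Section 6 we prove the matching lower bound, for adaptive queries and any number of rounds. Thus the polynomial gain of [1] requires communication, and does not require an adaptive choice of tasks. Section 6 also treats real-valued grades. All proofs are in the appendix.

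## 2 Problem formulation and notation

The observation model is that of [1]. A query to expert $i$ on task $j$ returns a fresh $1$-sub-Gaussian variable with mean $M_{ij}\in[0,1]$. The rows of $M$ are distinct, and $M_{\pi(1)}\ge\dots\ge M_{\pi(n)}$ coordinatewise for an unknown permutation $\pi$. Throughout, $d\ge2$ and $\delta\le1/4$.

For two experts, fix a nonzero vector $x$ with $1/3\ge x_1\ge\dots\ge x_d\ge0$. Let $\mathcal P(x)$ be the set of pairs of rows $(a,b)$ in $[0,1]^d$ such that $a-b$ dominates some permutation of $x$. The weaker row $b$ is unknown. This matters: if $b$ were known, one examiner could solve the problem alone.

**Protocols.** Alice examines one expert and Bob the other. They share a random seed. Each makes at most $T$ adaptive queries, and they exchange at most $B$ bits in total, with queries and messages interleaved freely. The output is a function of the seed and of the transcript of messages.

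Let $T^*(x,B,\delta)$ be the smallest $T$ for which some protocol finds the better expert with probability at least $1-\delta$. This must hold for every pair in $\mathcal P(x)$, both assignments of experts to examiners, and all $1$-sub-Gaussian noise. The protocol may depend on $x$. By truncation, lower bounds on $T^*$ also apply to procedures that respect their budgets only on their success event, as in [1].

**Exams.** An exam of length $T$ asks one expert $T$ adaptively chosen questions and returns a real grade, which is an arbitrary, possibly randomized, function of the answers. All experts take the same exam with the same shared seed. Let $T_{\rm grade}(x,\delta)$ be the smallest length such that, for all $(a,b)\in\mathcal P(x)$, expert $a$ gets a strictly higher grade than $b$ with probability at least $1-\delta$.

**Notation:** We write $\bar x=\|x\|_1/d$ for the Borda gap, and $\vee,\wedge$ for maximum and minimum. The letters $c,C$ denote positive numerical constants that may change from line to line. The symbol $\approx$ hides powers of $\log(2d)$. Finally, $\log^*d$ is the number of times $\log_2$ must be applied to $d$ to reach a value at most $1$.

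## 3 Related work

**Active ranking and adaptive sensing:** Ranking by Borda scores is analysed in [2]. Sparse gaps are exploited in [1, 3], in adaptive signal detection [4] and in bandit clustering [5]. In all these works one learner sees every answer.

**On distributed testing:** Communication limits for Gaussian mean estimation and testing are studied in [6, 7, 8]. There the machines sample from a common distribution, and tests have a known null hypothesis. Here neither examiner can see the signal alone. The closest statistical work that we know is that of Andoni, Malkin and Shekel Nosatzki [9]. They determine the trade-off between samples and bits for two-party closeness testing of discrete distributions, with passive samples and constant error.

**Link to the Gap-$\ell_\infty$ problem:** Distinguishing $\|u-u'\|_\infty\le1$ from $\|u-u'\|_\infty\ge\kappa$ in dimension $d$ requires $\Omega(d/\kappa^2)$ bits at constant error [10, 11]. For one informative task and constant $\delta$, our law $TB\approx d^2/x_1^2$ is the analogue of this bound for noisy adaptive queries. The extension to all gap vectors and all $\delta$ is the main work of this paper.

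**Borrowed ideas:** The lower bound starts from the cut-and-paste identity of [11]. Its gradient estimate is a relative of the Fisher information bounds of [12]. Tilted random walks were used for small-error communication bounds by Sağlam [13]. His walks are symmetric, whereas monotonicity forces ours to jump upwards. The upper bound combines the correlated sampling of Braverman and Rao [14], the smooth densities behind spherical cubes [15], and Orlitsky's two-message hashing [16]. The $\log^*$ recursion used for grades adapts the interior point algorithms of [17, 18].

## 4 Comparing two experts ($n=2$)

The examiners split a list of tasks into groups and compute one sub-score per group. Sending all the sub-scores would be wasteful. If the totals are far apart, they already identify the better expert. If the totals are close, monotonicity forces the two mean vectors of sub-scores to be close in $\ell_1$. Bob can then use his own vector as side information, and learn Alice's vector approximately with much less than one bit per coordinate.

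**Algorithm 1:** `Separate-compare`$(x,B,D)$

1. Let $s$ attain the minimum in (1). If $k_s=1$, compare Borda scores and stop. Otherwise set
$$R=s\wedge D,\quad g=\Big\lceil \frac{9d}{sk_s}\Big\rceil,\quad \beta=8\log(36d),\quad t=\Big\lceil\frac{2g\beta^2D}{Rx_s^2}\Big\rceil .$$
2. If $s\le D$, list all $d$ tasks. Otherwise list $\lceil 8Dd/s\rceil$ independent uniform tasks, using the seed. Cut the list into groups of size $g$, the last one possibly smaller.
3. Ask each entry of the list $t$ times. A sub-score is $\beta/(tx_s)$ times the sum of the answers in a group. Call Alice's vector $u$ and Bob's vector $u'$.
4. Alice sends $\sum_i u_i$, clipped to the range of its possible means and rounded to an integer. If it differs from $\sum_i u_i'$ by more than $5B$, Bob announces the expert with the larger total.
5. Otherwise Bob obtains an estimate $\hat u$ of $u$ from Lemma A.1, with $A=26B$. He announces Alice's expert if $\max_{|S|\le R}\sum_{i\in S}(\hat u_i-u_i')>\beta R/2$, and his own expert otherwise.

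**Theorem 4.1.** *If $B\ge C\log(dD/x_1)$, then*
$$T^*(x,B,\delta)\le C\log^2(2d)\,D\,H(x,B,D).$$
*The bound is attained by Algorithm 1, with $B$ and $D$ adjusted by constant factors.*

Theorem 6.1 shows that this is tight. To read the result, suppose that $x$ has $s\ll d$ entries equal to $h$ and that the others vanish.

Up to $B=s\wedge D$ bits, the Borda rate is optimal. The rate $Dd/(sh^2)$ of [1] is reached when $k_s\approx d/s$, which takes the following number of bits.

| Confidence | Bits necessary and sufficient, up to logarithms |
|---|---|
| $D\le s$ | $Dd/s$ |
| $s\le D\le\sqrt{sd}$ | $sd/D$ |
| $D\ge\sqrt{sd}$ | $\sqrt{sd}$ |

In the first regime, higher confidence forces the examiners to visit more tasks. In the second, all tasks are visited and the additional queries reduce the noise, which makes the two records cheaper to reconcile.

For a single informative task, the whole trade-off is
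$$T^*\approx\frac1{h^2}\Big(dD+\frac{d^2}{B}+\frac{d^2D}{B^2}\Big).$$
In particular, when $B\le\sqrt d$, the error can be lowered from $1/4$ to $e^{-B}$ at no cost beyond logarithmic factors.

## 5 Ranking estimation (general $n$)

Algorithm 1 uses the knowledge of $x$. The next procedure does not. Its parameter $k<2d$ is a power of two that controls the size of the reports sent by the examiners to a referee.

**Algorithm 2:** `Report-cards`$(\delta,k)$

Initially all experts are active. In round $t=1,2,\dots$, set $R_t=\lceil32\log(4n^2t^2\log_2(4d)/\delta)\rceil$. For each power of two $m$ with $m<2d$ and $m\le2^t$, do the following.

1. Draw $R_t$ lists of $m$ independent uniform tasks. Cut each list into $q=m\wedge k$ equal sections.
2. Ask each active expert every entry $2^t/m$ times. Report the section averages, clipped to $[0,1]$ and rounded to multiples of $2^{-t}$.
3. Set $w=\sqrt{2q\log(32k)/2^t}$. A list *votes for $i$ over $i'$* if, in one of its sections, the report on $i$ exceeds the report on $i'$ by more than $4w$.
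4. For an undecided pair, declare $i$ better than $i'$ if more than $R_t/4$ lists vote for $i$ over $i'$.

An expert becomes inactive once all its pairs are decided.

Let $H_k(x)$ be the minimum in (1) with every $k_s$ replaced by $k$. Let $H_{k,i}$ be the largest value of $H_k$ among the ordered gap vectors between $\pi(i)$ and its neighbours in the ranking.

**Theorem 5.1.** *Put $\Lambda_i=\log\big(n\log(2dH_{k,i})/\delta\big)$. With probability at least $1-\delta$, Algorithm 2 outputs $\pi$ and, for every $i$:*

- *expert $\pi(i)$ answers at most $C\log^2(2d)\,\Lambda_i\,H_{k,i}$ queries;*
- *its examiner exchanges at most $Ck\log^3(2dH_{k,i})\,\Lambda_i$ bits.*

For $k\ge d$ we have $H_k(x)\le C\log(2d)\,d/\|x\|_2^2$. This recovers the ranking bound of [1], up to logarithms, with lists that do not depend on the answers.

For $n=2$, the procedure uses $B=kD$ bits up to logarithms, and then $k_s=k$ for all $s\ge D$. By Theorem 6.1, it is therefore optimal up to logarithms when $\delta$ is fixed, and also whenever the minimum in (1) is attained at some $s\ge D$.

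## 6 Lower bounds

All our lower bounds use Gaussian noise with unit variance.

### 6.1 Lower bound for protocols

**Theorem 6.1.** *For every $B\ge1$,*
$$T^*(x,B,\delta)\ge \frac{c\,D\,H(x,B,D)}{\log^2(2d)}.$$

The proof runs the protocol on two identical experts with row $\theta$. If the protocol is accurate, its transcript must distinguish $\theta=a$ from $\theta=b$. To show that it cannot, we raise the coordinates of $\theta$ one at a time, rejecting jumps that would make the transcript unlikely.

The difficulty is that upward jumps push $\theta$ away from its posterior law, where our estimates hold. We show that a small downward drift restores the posterior exactly. This drift is of the order of the Borda gap in each coordinate, so it is cheap to undo when the budget is below the Borda rate.

### 6.2 Lower bound for grades

A real grade is not limited to finitely many bits. The restriction is that grades are only compared by their order.

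**Theorem 6.2.** *The Borda score gives*
$$T_{\rm grade}(x,\delta)\le\min\Big\{\frac{5\log(1/\delta)}{\bar x^2}+1,\ \frac{4\log(1/\delta)}{\bar x^2}+d\Big\}.$$
*Conversely:*

1. *We have $T_{\rm grade}(x,\delta)\ge4\big(\sqrt{\log(1/\delta)}-\sqrt{\log d}\big)_+^2/\bar x^2$. For exams without a shared seed, $\log d$ may be replaced by $\log4$.*
2. *If $\delta\le1/16$, then $T_{\rm grade}(x,\delta)\ge c\,36^{-\log^*d}\log(1/\delta)/\bar x^2$.*

Hence, for every gap vector,
$$T_{\rm grade}(x,\delta)\sim\frac{4d^2\log(1/\delta)}{\|x\|_1^2}\qquad\text{as }\delta\to0.$$
Weighting the tasks, transforming the answers or choosing the questions adaptively does not even improve the constant. At fixed $\delta\le1/16$, any gain over the Borda score grows more slowly than every iterate of $\log d$. This proves a strong form of the assertion about fixed scores in [1].

## 7 Conclusion

We have determined how the cost of comparing two experts passes from the Borda rate to the rate of [1] as the examiners communicate more. Some points remain open. Our two bounds on $T^*$ differ by a factor $\log^4(2d)$. Algorithm 1 needs to know $x$, and its reconciliation step takes exponential time. We have not determined the optimal total communication for $n>2$. Finally, we do not know whether the dependence on $\log^*d$ in Theorem 6.2 is necessary.

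## A Proof of Theorem 4.1

**Part 1: reconciling two vectors.**

**Lemma A.1.** *For $A\ge1$, there is a two-message protocol with a shared seed and at most $C(A+\log(2D))$ bits that has the following property. Suppose that Alice holds $u\in\mathbb R^k$, Bob holds $u'\in\mathbb R^k$, and $u-u'=y+\xi$ with*
$$\|y\|_1+\|\xi\|_2^2+\sqrt{k\wedge D}\,\|\xi\|_2\le A.$$
*Then, with probability at least $1-4e^{-D}$, Bob obtains $\hat u$ with $\|\hat u-u\|_\infty\le\log(4k)$.*

*Proof.* Let $\nu$ be the product of $k$ standard logistic densities. Write $\nu(\zeta)=\exp(-\sum_i\psi(\zeta_i))$. Then $\psi'$ is odd, $|\psi'|\le1$ and $\psi''\le1/2$. The cube $\{\|\zeta\|_\infty\le\log(4k)\}$ has $\nu$-mass at least $1/2$.

The seed contains a Poisson process of intensity $2D$ on $\mathbb R^k\times\mathbb R_+$. Alice picks uniformly one of its points $(z,r)$ satisfying $\|z-u\|_\infty\le\log(4k)$ and $r\le\nu(z-u)$. Such a point exists except with probability $e^{-D}$.

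Given that it exists, $\zeta=z-u$ has law $\nu$ conditioned on the cube, so its coordinates are independent and symmetric. By Hoeffding's inequality and Cauchy–Schwarz,
$$\sum_i\psi'(\zeta_i)\xi_i\le\sqrt{2(k\wedge D)}\,\|\xi\|_2$$
except with probability $e^{-D}$. On this event,
$$\log\frac{\nu(z-u)}{\nu(z-u')}\le\|y\|_1+\sum_i\psi'(\zeta_i)\xi_i+\frac{\|\xi\|_2^2}4\le2A .$$

Alice's point therefore belongs to Bob's list, defined as the set of points with $r\le e^{2A}\nu(z-u')$. The size of this list is Poisson with mean $2De^{2A}$. It exceeds $N=\lceil6De^{2A}\rceil$ with probability at most $e^{-D}$.

The seed also attaches to each point $2D$ independent uniform labels in $\{1,\dots,N^2\}$. On a list of size at most $N$, each of these $2D$ labellings is injective with probability at least $1/2$. So one of them is injective, except with probability $4^{-D}$. Bob sends its index, Alice replies with the corresponding label of her point, and Bob recovers $\hat u=z$. ∎

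**Part 2: analysis of Algorithm 1.** We show that, for all integers $B,D\ge1$, the algorithm has error at most $Ce^{-D}$, uses at most $C(B+\log(dD/x_1))$ bits, and makes at most $C\log^2(2d)DH$ queries. The theorem follows by running it with $\lfloor B/C'\rfloor$ and $D+C'$ for a large integer constant $C'$. This changes every $k_s$ by a bounded factor.

Suppose first that $k_s=1$. Then $H=d^2/(sx_s)^2\ge1/\bar x^2$. Each examiner averages $\lceil40D/\bar x^2\rceil$ answers to independent uniform tasks. Such an answer has variance proxy $5/4$, so each average is within $\bar x/4$ of its mean except with probability $2e^{-D}$. Alice sends her average, clipped to $[0,1]$ and rounded to a multiple of $\bar x/4$. Bob then decides correctly.

Suppose now that $k_s>1$. The list has length $m\le9Rd/s\le9d$. Except with probability $e^{-D}$, at least $R$ of its entries have gap at least $x_s$. This is immediate if $s\le D$, and follows from Chernoff's bound otherwise. We condition on such a list. The number of queries is
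$$mt\le\frac{36\beta^2Dgd}{sx_s^2}\le360\beta^2DH .$$
The number of groups $k=\lceil m/g\rceil$ satisfies $k\le9d$ and $k\le2Rk_s$. Hence
$$kR\le2B(B\wedge D),\qquad R\le B. \tag{2}$$

We have $u-u'=\pm y+\xi$, with the plus sign when Alice's expert is better. Here $y\ge0$, and some set of at most $R$ coordinates of $y$ has sum at least $\beta R$. The coordinates of $\xi$ are independent, centred and sub-Gaussian with variance proxy $R/D$. Except with probability $Ce^{-D}$, the following three statements hold.

- Each of the totals $\sum_iu_i$ and $\sum_iu_i'$ is within $2B$ of its mean, because its variance proxy is at most $kR/(2D)\le B^2/D$.
- We have $\|\xi\|_2^2\le4R(k+D)/D$, because $\mathbb E\exp(D\xi_i^2/(4R))\le\sqrt2$.
- For all $|S|\le R$, we have $|\sum_{i\in S}\xi_i|\le R\sqrt{2\log(k+1)+2}\le\beta R/8$, by a union bound over at most $(k+1)^R$ sets.

In Step 4, Bob therefore knows $\pm\|y\|_1$ up to $5B$. Either he decides correctly, or $\|y\|_1\le10B$. This step uses $C\log(d/x_1)$ bits, since $x_s^{-2}\le H\le d^2/x_1^2$.

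By (2), $\|\xi\|_2^2\le12B$ and $(k\wedge D)\|\xi\|_2^2\le8kR\le16B^2$. So Lemma A.1, run with a fresh part of the seed, applies with $A=26B$. It gives $\|\hat u-u\|_\infty\le\beta/8$. The statistic of Step 5 is then at least $3\beta R/4$ if Alice's expert is better, and at most $\beta R/4$ otherwise. ∎

## B Proof of Theorem 5.1

Fix two active experts and one list. With probability at least $7/8$, their $2q$ section averages are all within $w$ of their means, and then the reports are within $2w$. So a list casts a wrong vote with probability at most $1/8$.

By Hoeffding's inequality, a wrong declaration for a given pair, round and value of $m$ has probability at most $e^{-R_t/32}$. A union bound excludes all wrong declarations, except with probability $\delta/2$.

Now consider a pair with ordered gap vector $x$. Let $s$ attain $H_k(x)$, and let $m$ be the power of two in $[d/s,2d/s)$. With probability at least $1-1/e$, a list of length $m$ contains a task with gap at least $x_s$. The corresponding section has mean gap at least $x_sq/m$.

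Let $t$ be the first round with $2^t>512\log(32k)H_k(x)$. Since $m^2/q\le4x_s^2H_k(x)$, we have $m\le2^t$ and $x_sq/m>8w$. Each list then casts the correct vote with probability at least $1-1/e-1/8>1/2$. The pair remains undecided after round $t$ with probability at most $e^{-R_t/8}$. These probabilities sum over the pairs to less than $\delta/2$.

By monotonicity, every gap vector involving $\pi(i)$ dominates its gap to one of its neighbours. So $\pi(i)$ becomes inactive by a round $t$ with $2^t\le1024\log(32k)H_{k,i}$. It has then answered at most $\log_2(4d)R_t2^{t+1}$ queries, and its examiner has exchanged at most $Ck\log(2d)R_tt^2$ bits. Finally $R_t\le C\Lambda_i$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Theorem 6.1

We may assume that $D\ge24$. Indeed, a majority vote over a bounded number of repetitions reduces the error from $1/4$ to $e^{-24}$, and $k_s$ is of order $B$ whenever $D\le24$.

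Let $L=\log_2(2d)$. Suppose that a protocol with error at most $\delta$ satisfies
$$T\le\epsilon^2DH/L^2, \tag{3}$$
where $\epsilon<1$ is a small numerical constant. The constants $C$ below do not depend on $\epsilon$. Private randomness may be included in the seed.

**Part 1: reduction to two identical experts.** Fix the seed, and let $P_{a,b}$ be the law of the transcript $\tau$ when Alice examines $a$ and Bob examines $b$. Give each examiner an independent table of $T$ answers per task. The pairs of tables that produce $\tau$ form a product set. Hence $P_{a,b}(\tau)$ is a function of $a$ times a function of $b$. Writing $p_\theta=P_{\theta,\theta}$, we obtain
$$p_a(\tau)p_b(\tau)=P_{a,b}(\tau)P_{b,a}(\tau).$$
Split the transcripts according to the output, and apply Cauchy–Schwarz to each part. Averaging over the seed gives
$$\mathbb E_{\rm seed}\sum_\tau\sqrt{p_a(\tau)p_b(\tau)}\le2\sqrt\delta\qquad\text{for all }(a,b)\in\mathcal P(x). \tag{4}$$
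We will contradict (4) by a bound that holds for every seed. From now on the seed is fixed.

**Part 2: regularity of the transcript law.** By Lemma D.1, the set of transcripts with $p_\theta(\tau)>0$ does not depend on $\theta$. It has at most $2^B$ elements. On this set, define
$$\ell_\tau(\theta)=\log\frac1{p_\theta(\tau)},\qquad \eta=1\wedge\frac B{\epsilon D},\qquad F_\theta(\tau)=\frac{p_\theta(\tau)^\eta}{\sum_{\tau'}p_\theta(\tau')^\eta}.$$
The denominator is at least $1$, so $\eta\ell_\tau\le\log(1/F_\theta(\tau))$. The entropy of $F_\theta$ is at most $B$. Therefore
$$\sum_\tau F_\theta(\tau)\ell_\tau(\theta)\le B/\eta. \tag{5}$$
Differentiating $F_\theta$, then using Lemma D.1 and Jensen's inequality, we get
$$\sum_\tau\|\nabla F_\theta(\tau)\|_1\le2\eta\sum_\tau F_\theta(\tau)\|\nabla\ell_\tau(\theta)\|_1\le4\sqrt{TB\eta}=:G. \tag{6}$$

**Part 3: a stationary move in one dimension.** Put $h=x_1$.

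**Lemma C.1.** *Let $X$ have a smooth positive density $\nu$ on $[0,2h]$, and put $\gamma=\int|\nu'|$. Let $U$ be an independent variable with finitely many values in $[0,h]$, with mean $\bar u$ and $\mathbb P(U=0)\ge1/2$. Call $U$ admissible if $X+U\le2h$. Accept an admissible $U$ with probability $\min_{[X,X+U]}\nu/\nu(X)$, and otherwise call it rejected. Let $V=U$ if $U$ is accepted, and $V=0$ in all other cases. Then there is a function $X'$ of $X+V$ such that:*

1. *$X'$ has density $\nu$, and $0\le X+V-X'\le2\bar u$;*
2. *$\mathbb P(\text{rejection}\mid U=u)\le u\gamma$;*
3. *$\mathbb E|\log\nu(X')-\log\nu(X)|\le2\bar u\gamma$.*

*Proof.* We may assume $\bar u>0$. Let $\Phi$ and $\Phi_1$ be the distribution functions of $X$ and $X+V$. The acceptance rule gives
$$J(t):=\Phi(t)-\Phi_1(t)=\mathbb P(X\le t<X+V)\le\bar u\,\nu(t).$$
Moreover, $X+V$ has a bounded density that is at least $\nu/2$. Set $X'=\Phi^{-1}(\Phi_1(X+V))$. It has density $\nu$, and $X'\le X+V$.

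For $0\le t\le2h-2\bar u$, consider the function
$$r\mapsto(1-r)\Phi(t+2\bar ur)+r\Phi_1(t+2\bar ur),\qquad r\in[0,1].$$
Almost everywhere, its derivative is at least $(\bar u\nu-J)(t+2\bar ur)\ge0$. Hence $\Phi_1(t+2\bar u)\ge\Phi(t)$, which completes the first claim.

The rejection probability given $U=u$ is
$$\int_0^{2h-u}\Big(\nu(t)-\min_{[t,t+u]}\nu\Big)dt\le\int_0^{2h-u}\!\int_t^{t+u}|\nu'|\le u\gamma.$$
Finally, a point $t$ belongs to each of the intervals $[X,X+V)$ and $[X',X+V)$ with probability $J(t)$. So the expectation in the third claim is at most $2\int J|\nu'|/\nu\le2\bar u\gamma$. ∎

**Part 4: a prior and its tilt.** Let $K=128$. A *level* is a power of two $s\le d$ with $x_s>0$. There are at most $L$ levels. A level is *sparse* if $k_s<d/s$ and $s\le d/(4K)$, and *dense* otherwise. By (1) and (3),
$$\sqrt T\,\frac{sx_s}d\le\frac\epsilon L\sqrt{\frac D{k_s}}\quad(s\text{ sparse}),\qquad T\,\frac{sx_s^2}d\le\frac{4K\epsilon^2D}{L^2}\quad(s\text{ dense}). \tag{7}$$

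Define a prior $\mu$, which does not depend on the seed, from the following independent variables.

- The row $b$ is uniform on $\Omega=[0,2h]^d$.
- For each task $j$, the proposal $U_j$ equals $x_s$ with probability $Ks/d$ for each sparse level $s$, and is zero otherwise. These probabilities sum to at most $1/2$. Put $v_j=U_j\mathbf 1\{b_j+U_j\le2h\}$.
- For each task $j$ and dense level $s$, the variable $\chi_{s,j}$ is Bernoulli with parameter $1\wedge(Ks/d)$. Put $z_j=\max_sx_s\chi_{s,j}$, or $z_j=0$ if no level is dense.

Let $a=b+v+z$, which lies in $[0,1]^d$. Let $\mathcal E$ be the event $(a,b)\in\mathcal P(x)$. It holds as soon as, for every level $s$, at least $(2s)\wedge d$ coordinates of $v+z$ are at least $x_s$.

For every $s$ we have $B\eta\le B(B\wedge D)/(\epsilon D)\le k_s(s\wedge D)^2/(\epsilon D)$. With (7), this gives $Gsx_s/d\le4\sqrt\epsilon\,(s\wedge D)/L$ for sparse $s$. Writing $\bar u=\mathbb EU_1$ and summing over the levels,
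$$\sum_{s\text{ sparse}}\frac{Gx_s}d\le4\sqrt\epsilon,\qquad G\bar u\le C\sqrt\epsilon D,\qquad T\bar u^2+T\,\mathbb Ez_1^2\le C\epsilon^2D. \tag{8}$$

We now define a tilted law $Q$. Draw $b$, the proposals and $z$ as above, and draw $\tau\sim F_b$. Start from $\theta^0=b$. For $j=1,\dots,d$, apply Lemma C.1 to coordinate $j$ of $\theta^{j-1}$, with proposal $U_j$. Take $\nu$ proportional to $F_\theta(\tau)$, viewed as a function of that coordinate with the others fixed. Under $Q$, let $v_j$ be the resulting variable $V$, and obtain $\theta^j$ by replacing coordinate $j$ with $X'$. Again put $a=b+v+z$.

By induction, each $(\theta^j,\tau)$ has the law of $(b,\tau)$. If $\gamma_j$ is the value of $\gamma$ at step $j$, it follows from (6) that
$$\sum_j\mathbb E_Q\gamma_j=\frac1{|\Omega|}\int_\Omega\sum_\tau\|\nabla F_\theta(\tau)\|_1\,d\theta\le G. \tag{9}$$
Writing $\theta=\theta^d$, we also have $\|a-(\theta+z)\|_\infty\le2\bar u$.

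**Part 5: three estimates under $Q$.**

*The event $\mathcal E$ is likely.* Coordinate $j$ of $\theta^{j-1}$ is still $b_j$. So the number of admissible proposals of a sparse level $s$ is binomial, with mean at least $Ks/2$. By Chebyshev's inequality, it is below $Ks/4$ with probability at most $8/(Ks)$.

By Lemma C.1 and (9), the expected number of rejections at this level is at most $(Ks/d)x_sG$. There are more than $Ks/8$ rejections with probability at most $8Gx_s/d$. Outside these two events, at least $Ks/8\ge2s$ proposals are accepted.

For a dense level, Chebyshev's inequality gives $\sum_j\chi_{s,j}\ge(2s)\wedge d$, except with probability $4/(Ks)$. Summing over the levels, we obtain for small $\epsilon$
$$Q(\mathcal E^c)\le16/K+32\sqrt\epsilon\le1/4.$$

*The tilt is small.* The variables $b,\tau,v_1,\dots,v_{j-1}$ determine $\theta^{j-1}$. Let $r_j$ be the probability of a rejection at step $j$, conditionally on them.

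Under this conditioning, each nonzero value of $v_j$ is at most as likely under $Q$ as under $\mu$. The value zero has $\mu$-probability at least $1/2$, and gains $r_j$ under $Q$. So the $Q$-law of $(b,v,z,\tau)$ has density at most $e^{W_1}$ with respect to $\mu(db,dv,dz)F_b(\tau)$, where $W_1=2\sum_jr_j$. By Lemma C.1, (8) and (9),
$$\mathbb E_QW_1\le2G\bar u\le C\sqrt\epsilon D.$$

*The transcript is likely at both ends.* Put
$$W_2=\Big[\log\frac{F_b(\tau)}{\sqrt{p_a(\tau)p_b(\tau)}}\Big]_+ .$$
We claim that $\mathbb E_QW_2\le C\sqrt\epsilon D+1$. Abbreviate $\ell=\ell_\tau$. Lemma D.1 gives
$$\sqrt{\ell(\theta+z)}\le\sqrt{\ell(\theta)}+\sqrt Y,\qquad\sqrt{\ell(a)}\le\sqrt{\ell(\theta+z)}+2\bar u\sqrt T, \tag{10}$$
where $Y=\frac12\sum_jz_j^2\,\mathbb E_\theta[N_j\mid\tau]$ and $N_j$ counts the queries of both examiners to task $j$. Since $z$ is independent of $(\theta,\tau)$, we have $\mathbb E_QY\le T\,\mathbb Ez_1^2$.

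If $\eta<1$, then (5) gives $\mathbb E_Q\ell(b)=\mathbb E_Q\ell(\theta)\le\epsilon D$. By (8) and (10), $\mathbb E_Q\ell(a)\le C\epsilon D$. The claim follows from $W_2\le(\ell(a)+\ell(b))/2$.

If $\eta=1$, then $F=p$ and $W_2=[\ell(a)-\ell(b)]_+/2$. We split this difference into three increments.

- By Lemma C.1 and (9), $\mathbb E_Q|\ell(\theta)-\ell(b)|\le2G\bar u$.
- Given $(\theta,z)$, the transcript has law $p_\theta$. So $\ell(\theta+z)-\ell(\theta)$ has conditional mean $\mathrm{KL}(p_\theta\|p_{\theta+z})$, and its negative part has mean at most $1$. By data processing and Lemma D.1, its positive part has mean at most $T\,\mathbb Ez_1^2+1$.
- By (5) and (10),
$$\mathbb E_Q[\ell(a)-\ell(\theta+z)]_+\le4\bar u\sqrt T\Big(\sqrt B+\sqrt{T\,\mathbb Ez_1^2}\Big)+4T\bar u^2.$$

In this case $4\sqrt{TB}=G$, so the claim again follows from (8).

**Conclusion.** Choose $\epsilon$ small enough that $\mathbb E_Q(W_1+W_2)\le D/16+1$. By Markov's inequality, with $Q$-probability at least $1/2$, the event $\mathcal E$ holds and $W_1+W_2\le D/4+4$. Hence, for every seed,
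$$\mathbb E_\mu\Big[\mathbf 1_{\mathcal E}\sum_\tau\sqrt{p_a(\tau)p_b(\tau)}\Big]\ge\mathbb E_Q\big[\mathbf 1_{\mathcal E}\,e^{-W_1-W_2}\big]\ge\tfrac12e^{-D/4-4}.$$
By (4), the average of the left side over the seed is at most $2\sqrt\delta\le2e^{(1-D)/2}$. This is a contradiction for $D\ge24$. ∎

### C.2 Proof of Theorem 6.2

**Upper bounds.** Grade by the average answer. If every task is asked $T/d$ times, the error is at most $e^{-T\bar x^2/4}$.

Alternatively, draw $T$ independent uniform tasks from the seed. For $\lambda\ge0$, the difference $Z$ of the two answers to one such task satisfies $\mathbb Ee^{-\lambda Z}\le\exp(-\lambda\bar x+19\lambda^2/18)$. The error is then at most $e^{-T\bar x^2/5}$. Rounding $T$ up gives the two bounds.

**First lower bound.** We build a Condorcet cycle. Reorder the numbers $x_j-\bar x$ so that all partial sums $\Sigma_k$ lie in $[-\bar x,x_1-\bar x]$. To do so, take a negative term whenever the current sum is positive, and a nonnegative term otherwise. Since $\Sigma_0=\Sigma_d=0$, we can extend $\Sigma$ periodically. Define rows by
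$$\theta^i_j=\Sigma_{i+j}+\tfrac32\bar x,\qquad a^i=\theta^{i+1}+\tfrac12\bar x\mathbf 1,\qquad b^i=\theta^i-\tfrac12\bar x\mathbf 1 .$$
They lie in $[0,1]^d$, and $a^i-b^i$ is a permutation of $x$.

Examine the $d$ experts $\theta^0,\dots,\theta^{d-1}$ with the same seed. Their grades cannot increase strictly around the cycle. So for some $i$, with probability at least $1/d$, the grade of $\theta^{i+1}$ is at most that of $\theta^i$. Apply Lemma D.1 to this event, treating the pair of rows as a vector in $\mathbb R^{2d}$ and moving it to $(a^i,b^i)$. This gives
$$\sqrt{\log(1/\delta)}\le\sqrt{\log d}+\bar x\sqrt T/2 .$$
Without a shared seed, the grades are independent. Their medians cannot increase strictly around the cycle, so $1/d$ may be replaced by $1/4$.

**Second lower bound.** Put $r=\frac1{14}\sqrt{\log(1/\delta)/T}$ and $k=\log^*d+2$. It suffices to show that $r\le32\cdot6^k\bar x$. We may therefore assume that $r\ge\bar x\ge h/d$, where $h=x_1$. All distances below are in $\ell_\infty$.

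Draw $(a,b)$ as in Lemma D.2. Fix a seed for which the average error is at most $\delta$. Call a pair *good* if its error for this seed is at most $2\delta$. The random pair is good with probability at least $1/2$.

Let $\mathrm{med}(\theta)$ be a median of the grade of $\theta$. Suppose that $(a,b)$ is good and that $a',b'$ are within $2r$ of $a,b$ respectively. Then $\mathrm{med}(a')>\mathrm{med}(b')$. Otherwise the error event would have probability at least $1/4$ at $(a',b')$, and Lemma D.1 would give
$$\sqrt{\log(1/(2\delta))}\le\sqrt{\log4}+\tfrac17\sqrt{\log(1/\delta)},$$
which is false for $\delta\le1/16$.

Cut $\Omega=[0,2h]^d$ into $d^d$ equal cubes. Each point is within $r$ of the centre of its cube. Let $f(\theta)$ be the rank of the median at that centre, among the distinct medians at all centres. For a good pair, the values of $f$ within distance $r$ of $a$ all exceed its values within distance $r$ of $b$.

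Since $\log^*(d^d)\le k$, Lemma D.3 applies to $f$ with $\varepsilon=r/2^k$. It gives a labelling $\kappa$ with at most $N=2\cdot3^k$ labels on each ball of radius $\varepsilon$. For a good pair, the label $\kappa(a)$ does not occur within distance $\varepsilon$ of $b$.

Put each label in a random set $S$ independently with probability $1/N$, and define
$$g(\theta)=\varepsilon\wedge\operatorname{dist}\big(\theta,\kappa^{-1}(S)\big).$$
This function is $1$-Lipschitz. For a good pair, $g(a)=0$ and $g(b)=\varepsilon$ with probability at least $N^{-1}(1-1/N)^N\ge1/(4N)$. Lemma D.2 now yields $\varepsilon/(8N)\le2\bar x$, that is, $r\le32\cdot6^k\bar x$. ∎

## D Technical results

**Lemma D.1.** *Consider a possibly randomized procedure that makes at most $2T$ adaptive queries to the coordinates of a vector $\theta$, with standard Gaussian noise. Let $N_j$ count the queries to coordinate $j$. For an event $\mathcal A$, put $\ell(\theta)=\log(1/\mathbb P_\theta(\mathcal A))$. If $\ell$ is finite at one point, then it is finite and smooth everywhere, and*
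$$\sqrt{\ell(\theta+w)}\le\sqrt{\ell(\theta)}+\Big(\tfrac12\sum_jw_j^2\,\mathbb E_\theta[N_j\mid\mathcal A]\Big)^{1/2}\le\sqrt{\ell(\theta)}+\sqrt T\|w\|_\infty .$$
*In particular $\|\nabla\ell\|_1\le2\sqrt{T\ell}$. Moreover, $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta+w})=\frac12\sum_jw_j^2\,\mathbb E_\theta N_j$.*

*Proof.* Let $S_j$ be the sum of the noise terms observed on coordinate $j$. The likelihood ratio of $\theta+w$ to $\theta$ is $\exp(\langle w,S\rangle-\frac12\sum_jw_j^2N_j)$. This gives positivity, smoothness and the formula for the divergence.

Put $u=\mathbb E_\theta[\langle w,S\rangle\mid\mathcal A]$ and $Y=\frac12\sum_jw_j^2\,\mathbb E_\theta[N_j\mid\mathcal A]$. By Jensen's inequality, for every real $\lambda$,
$$0\le\ell(\theta+\lambda w)\le\ell(\theta)-\lambda u+\lambda^2Y.$$
Hence $u^2\le4Y\ell(\theta)$. Taking $\lambda=1$ proves the stated inequality, and letting $w\to0$ gives the gradient bound. ∎

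**Lemma D.2.** *Let $h=x_1$ and let $v$ be a uniformly random permutation of $x$. Given $v$, draw $b$ uniformly on $\prod_j[0,2h-v_j]$, and put $a=b+v$. If $g$ is $1$-Lipschitz on $[0,2h]^d$ for the $\ell_\infty$ norm, then $\mathbb E|g(a)-g(b)|\le2\bar x$.*

*Proof.* By extension and mollification, we may assume that $g$ is smooth with $\|\nabla g\|_1\le1$. Fix $t\in[0,1]$ and put $\phi=b+tv$. Define the intervals $I(y)=[ty,\,2h-(1-t)y]$, which shrink as $y$ grows. Given $\phi$, the permutation is uniform among those satisfying $\phi_j\in I(v_j)$ for all $j$.

Let $J=\{j:\phi_j\in I(h)\}$. If $j\in J$ and $v_i>v_j$, exchanging $v_i$ and $v_j$ preserves these constraints. Thus $\mathbb E[v_i\mid\phi]\le\mathbb E[v_j\mid\phi]$ for every $i$ and every $j\in J$. Averaging over $j\in J$ gives $\mathbb E[v_i\mid\phi]\le\|x\|_1/|J|$.

Given $v$, the events $\{j\in J\}$ are independent and have probability at least $1/2$, and one of them is certain. Hence $\mathbb E[1/|J|]\le2/d$. It follows that $\mathbb E\sum_iv_i|\partial_ig(\phi)|\le2\bar x$, and we integrate over $t$. ∎

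For a bounded integer-valued function $f$ on a metric space, let $W_\rho(\theta)$ be the smallest interval of integers that contains the values of $f$ on the closed ball of radius $\rho$ around $\theta$.

**Lemma D.3.** *Let $f$ take values in $\{1,\dots,m\}$ with $\log^*m\le k$, and let $\varepsilon>0$. There is a map $\kappa$ such that $\kappa(\theta)\in W_{(2^k-1)\varepsilon}(\theta)$ for all $\theta$, and such that $\kappa$ takes at most $2\cdot3^k$ values on each ball of radius $\varepsilon$.*

*Proof.* Define $m_0=2$ and $m_{k+1}=2^{m_k}-1$. Then $\log^*m\le k$ implies $m\le m_k$. We prove the claim for $m=m_k$ by induction on $k$. For $k=0$, take $\kappa=f$.

Let $f$ take values in $\{1,\dots,m_{k+1}\}$ and put $\rho=(2^k-1)\varepsilon$. For an interval $W$, let $\lambda(W)$ be the largest $l$ such that $W$ contains a multiple of $2^l$. The function $f'(\theta)=\lambda(W_{\rho+\varepsilon}(\theta))$ takes values in $\{0,\dots,m_k-1\}$. After a shift by one, the induction hypothesis gives a labelling $\kappa'$ for $f'$.

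If $\theta'$ is within $\rho$ of $\theta$, then $W_\varepsilon(\theta)\subset W_{\rho+\varepsilon}(\theta')\subset W_{2\rho+\varepsilon}(\theta)$. Therefore
$$\lambda(W_\varepsilon(\theta))\le\kappa'(\theta)\le\lambda(W_{2\rho+\varepsilon}(\theta)).$$
By the right inequality, rounding $f(\theta)$ either down or up to a multiple of $2^{\kappa'(\theta)}$ gives a point of $W_{2\rho+\varepsilon}(\theta)$. Call this point $\kappa(\theta)$, and note that $2\rho+\varepsilon=(2^{k+1}-1)\varepsilon$.

Now fix a centre $\theta_0$ and an integer $l$. Suppose that $\theta$ is within $\varepsilon$ of $\theta_0$ and that $\kappa'(\theta)=l$. The interval $W_\varepsilon(\theta)$ contains both $f(\theta)$ and $f(\theta_0)$. By the left inequality, it contains no multiple of $2^{l+1}$. So $\kappa(\theta)$ is one of the two consecutive multiples of $2^{l+1}$ surrounding $f(\theta_0)$, or their midpoint. Each value of $\kappa'$ on the ball thus produces at most three values of $\kappa$. ∎
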